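\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Network Inspection with Heterogeneous Sensors:\\ A Short Equilibrium Proof for Disjoint Monitoring Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the zero-sum game of McCann and Dahan in which sensors of different accuracies protect a network from an attacker who targets several components. Their main theorem gives a class of Nash equilibria, and the value of the game, when the monitoring sets are mutually disjoint. We give a short, self-contained proof of this theorem. Summation by parts expresses the payoff in terms of partial sums of either player's allocation, and each proposed strategy maximizes all the relevant partial sums at once. The equality cases also give the accompanying results on how the players use their resources in the disjoint case.
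\end{abstract}

\section{Introduction}

The operator of a water, gas, or power network rarely has enough sensors to watch every location, and the available sensors need not be equally reliable. Against an attacker who anticipates her choices, she must decide where each sensor goes and how to randomize that decision.

Dahan, Sela, and Amin \cite{DSA} analyzed this problem as a game with perfect sensors. McCann and Dahan \cite{MD22} gave each sensor its own accuracy. Their main result \cite[Theorem~1]{MD22} solves the game when no component can be watched from two different nodes. In the equilibria they describe, the attacker spreads his attacks as evenly as the monitoring sets allow. The defender rotates her best sensors over the largest sets and assigns the others in order of size. That paper explains the result through the players' greedy incentives, but does not print a proof.

The closest later works treat richer models and accordingly use more machinery. Bahamondes and Dahan \cite{BD} let accuracy depend on the location, which covers the present game when all sensors are identical. They pass to a continuous game by polyhedral integrality, and then distinguish three regime patterns through a family of thresholds. McCann and Dahan \cite{MD25} allow different sensor accuracies together with different damage values and incomplete information. They characterize the equilibrium marginals and then design combinatorial algorithms that realize them while meeting best-response conditions. We have consulted only the abstract of \cite{MD25}, so our comparison with it concerns the method announced there.

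We make two contributions. First, we prove \cite[Theorem~1]{MD22} in full from a single summation by parts, read once for each player. No exchange argument, duality theorem, or polyhedral result is needed, and there is no case distinction on the number of sensors. Second, we use the same identity to prove Corollary~1 and Propositions~1--2 of \cite{MD22}, again for disjoint monitoring sets.

The equilibrium, its threshold, and the idea of realizing it by cyclic rotation are due to \cite{MD22}. Working with marginals is standard in these games; see \cite{BD} and its references. Summation by parts is a classical way to prove the rearrangement inequality and the optimality of Edmonds' greedy algorithm \cite{Edm}. It is also used for a zero-sum game by Hellerstein and Lidbetter \cite[proof of Theorem~5]{HL}. Our observation is that here it settles both players' problems directly.

Section~\ref{sec:model} recalls the game and Section~\ref{sec:proof} proves the theorem. Section~\ref{sec:equality} treats the equality cases, and Section~\ref{sec:end} concludes.

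\section{Problem Description}\label{sec:model}

We use the model and standing assumptions of \cite{MD22}, and write $[m]=\{1,\dots,m\}$. A network has a finite set of components $E$ and nodes $v_1,\dots,v_n$. Each node $v$ has a nonempty \emph{monitoring set} $E_v\subseteq E$, and these sets cover $E$.

The defender, \textbf{P1}, owns $b_1\in[n]$ sensors with accuracies $1\ge\lambda_1\ge\dots\ge\lambda_{b_1}>0$. A \emph{sensor positioning} $s$ puts each sensor $j$ at a node $s_j$, with at most one sensor per node. A sensor may also be left unused, in which case $s_j=0$ and $E_0=\emptyset$. The attacker, \textbf{P2}, has a budget $b_2\in[|E|]$ and chooses an \emph{attack plan} $T\subseteq E$ with $|T|\le b_2$.

The players draw $s$ and $T$ independently from mixed strategies $\sigma^1$ and $\sigma^2$. The expected number of undetected attacks is
\[
U(\sigma^1,\sigma^2)=\mathbb{E}\Bigg[\sum_{e\in T}\prod_{j=1}^{b_1}\Big(1-\lambda_j\mathbf{1}_{\{e\in E_{s_j}\}}\Big)\Bigg],
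\]
which \textbf{P1} minimizes and \textbf{P2} maximizes. A profile is a \emph{Nash equilibrium} (NE) if each strategy is a best response to the other. Any two NE $(\sigma^1,\sigma^2)$ and $(\tau^1,\tau^2)$ satisfy
\[
U(\sigma^1,\sigma^2)\le U(\tau^1,\sigma^2)\le U(\tau^1,\tau^2)\le U(\sigma^1,\tau^2)\le U(\sigma^1,\sigma^2).
\]
Hence all NE have the same payoff, called the \emph{value}, and every equilibrium strategy is a best response to every equilibrium strategy of the opponent.

\section{Equilibrium Analysis for Mutually Disjoint Monitoring Sets}\label{sec:proof}

From now on, the monitoring sets are mutually disjoint. Let $c_i=|E_{v_i}|$, number the nodes so that $c_1\ge\dots\ge c_n$, and put $c_{n+1}=0$. We also put $\lambda_j=0$ for $b_1<j\le n$.

We describe each strategy by $n$ marginals. Under $\sigma^1$, let $x_i$ be the expected accuracy of the sensor at $v_i$, counting an empty node as $0$. Under $\sigma^2$, let $y_i=\mathbb{E}\,|T\cap E_{v_i}|$. In \cite{MD22}, these are written $p_{\sigma^1}(v_i)$ and $\sum_{e\in E_{v_i}}p_{\sigma^2}(e)$. Next, define
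\[
t_k=\frac1k\Big(b_2-\sum_{j=k+1}^n c_j\Big),\qquad
k^*=\min\{k\in[n] : t_k\ge c_{k+1}\}.
\]
The minimum exists because $t_n>0$. We abbreviate $t=t_{k^*}$ and $\bar\lambda=(\lambda_1+\dots+\lambda_{k^*})/k^*$.

\begin{theorem}[McCann and Dahan {\cite[Theorem~1]{MD22}}]\label{thm:main}
Suppose that the monitoring sets are mutually disjoint. Every profile $(\sigma^{1*},\sigma^{2*})$ with marginals
\begin{align}
x^*&=(\bar\lambda,\dots,\bar\lambda,\ \lambda_{k^*+1},\dots,\lambda_n),\label{eq:x}\\
y^*&=(t,\dots,t,\ c_{k^*+1},\dots,c_n)\label{eq:y}
\end{align}
is a NE. The value of the game is
\[
b_2-\sum_{i=1}^{b_1}\lambda_i\min\{c_i,t\}.
\]
\end{theorem}

Because the accuracies are padded with zeros, \eqref{eq:x} is exactly the three-case condition of \cite{MD22}. To see the idea of the proof, cut the list of nodes in two. If the cut falls between two of the first $k^*$ nodes, neither $x^*$ nor $y^*$ changes across it. At every other cut, \textbf{P1} has as much accuracy as possible on the left, and \textbf{P2} has as many attacks as possible on the right.

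\begin{proof}
An attack in $E_{v_i}$ can be detected only by a sensor at $v_i$, so every profile has payoff $U=\sum_{i=1}^n(1-x_i)y_i$. Put $x_0=1$ and $y_{n+1}=0$. Substituting either $1-x_i=\sum_{r=1}^i(x_{r-1}-x_r)$ or $y_i=\sum_{r=i}^n(y_r-y_{r+1})$ gives
\begin{align}
U&=\sum_{r=1}^n(x_{r-1}-x_r)\,(y_r+\dots+y_n)\label{eq:A}\\
&=\sum_{r=1}^n(y_r-y_{r+1})\,\big(r-(x_1+\dots+x_r)\big).\label{eq:B}
\end{align}
We call the first factor of each term its \emph{weight}.

\smallskip
\emph{Attacker.} Fix $x=x^*$ in \eqref{eq:A}. The weights are nonnegative because the accuracies are sorted and at most $1$, and they vanish for $1<r\le k^*$. The sum $y_r+\dots+y_n$ is at most $b_2$ for $r=1$, and at most $c_r+\dots+c_n$ for $r>k^*$. The vector $y^*$ attains all these bounds, so $\sigma^{2*}$ maximizes $U$.

\smallskip
\emph{Defender.} Fix $y=y^*$ in \eqref{eq:B}. The weights are nonnegative because the sizes are sorted and $t\ge c_{k^*+1}$, and they vanish for $r<k^*$. Since $r$ nodes hold at most $r$ sensors, $x_1+\dots+x_r\le\lambda_1+\dots+\lambda_r$. The vector $x^*$ attains this bound for all $r\ge k^*$, so $\sigma^{1*}$ minimizes $U$. The profile is therefore a NE.

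\smallskip
\emph{Value.} By Lemma~\ref{lem:exist} below, such a profile exists and $y_i^*=\min\{c_i,t\}$. As $y^*$ sums to $b_2$ and is constant on $[k^*]$, its payoff is $b_2-\sum_i x_i^*y_i^*=b_2-\sum_i\lambda_iy_i^*$.
\end{proof}

It remains to realize the marginals. This is the only step that uses the minimality of $k^*$.

\begin{lemma}\label{lem:exist}
For mutually disjoint monitoring sets, $y_i^*=\min\{c_i,t\}$ for all $i\in[n]$, and some profile has marginals \eqref{eq:x}--\eqref{eq:y}.
\end{lemma}

\begin{proof}
If $k^*=1$, then $t\le c_1$ because $b_2\le|E|$. Otherwise $t_{k^*-1}<c_{k^*}$, and so
\[
k^*t=(k^*-1)\,t_{k^*-1}+c_{k^*}<k^*c_{k^*}.
\]
In both cases $c_{k^*+1}\le t\le c_{k^*}$, which is the first claim.

Write the integer $k^*t$ as $a_1+\dots+a_{k^*}$ with each $a_i\in\{\lfloor t\rfloor,\lceil t\rceil\}$. Then $0\le a_i\le c_{k^*}$, so each $a_i$ fits in any of the first $k^*$ monitoring sets. \textbf{P2} applies a uniformly random cyclic shift to this list and attacks the resulting numbers of components in those sets. He also attacks every component of the other sets. This uses $b_2$ attacks and gives \eqref{eq:y}.

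\textbf{P1} puts sensor $j$ at $v_j$ for each $j\in[b_1]$. She then applies a uniformly random cyclic shift to the contents of $v_1,\dots,v_{k^*}$, including empty nodes. This gives \eqref{eq:x}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. In a concrete instance, the verification takes two lines.

\begin{example}
Take the data of \cite[Example~2]{MD22}: $c=(5,4,4,2,1)$, $\lambda=(0.9,0.5,0.4,0.2,0)$, and $b_2=10$. Then $k^*=3$, $x^*=(0.6,0.6,0.6,0.2,0)$, and $y^*=(\frac73,\frac73,\frac73,2,1)$. With $X_r=x_1+\dots+x_r$, the identities \eqref{eq:A} and \eqref{eq:B} give
\begin{align*}
U(\sigma^{1*},\sigma^2)&=0.4\,(y_1+\dots+y_5)+0.4\,(y_4+y_5)+0.2\,y_5\le 4+1.2+0.2=5.4,\\
U(\sigma^1,\sigma^{2*})&=\tfrac13(3-X_3)+(4-X_4)+(5-X_5)\ge 0.4+2+3=5.4.
\end{align*}
Thus the value is $5.4$.\hfill$\triangle$
\end{example}

\section{Resource Use in Equilibrium}\label{sec:equality}

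The proof also constrains the equilibria that are not of the form \eqref{eq:x}--\eqref{eq:y}. Parts (a), (b), and (c) below give Proposition~2, Proposition~1, and Corollary~1 of \cite{MD22}, respectively. Note that $\bar\lambda=1$ exactly when \textbf{P1} has at least $k^*$ perfect sensors.

\begin{proposition}
Suppose that the monitoring sets are mutually disjoint.
\begin{enumerate}
\item[(a)] Every equilibrium strategy of \textbf{P1} positions all $b_1$ sensors with probability one.
\item[(b)] If $\bar\lambda<1$, every equilibrium strategy of \textbf{P2} has $|T|=b_2$ with probability one. If $\bar\lambda=1$, every $T\subseteq E$ with $|T\cap E_{v_i}|=\min\{c_i,c_{k^*+1}\}$ for all $i$ is an equilibrium strategy of \textbf{P2}.
\item[(c)] If $b_2<nc_n$, the equilibrium strategies of \textbf{P1} are exactly those with $x_i=\frac1n\sum_j\lambda_j$ for all $i$. In particular, they are the same for all such $b_2$.
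\end{enumerate}
\end{proposition}

\begin{proof}
Every equilibrium strategy is a best response to the opponent's strategy from Lemma~\ref{lem:exist}. It must therefore attain each bound that has positive weight in the proof of Theorem~\ref{thm:main}.

(a) The weight of $r=n$ in \eqref{eq:B} is $y_n^*$, which equals $c_n$ or $b_2/n$ and is positive. Hence $\sum_ix_i=\sum_j\lambda_j$. Each sensor has positive accuracy, so none is left unused with positive probability.

(b) The weight of $r=1$ in \eqref{eq:A} is $1-\bar\lambda$. If it is positive, then $\mathbb{E}|T|=b_2$, which forces $|T|=b_2$ with probability one. If it is zero, lower $t$ to $c_{k^*+1}$ in \eqref{eq:y}. This gives the marginals of the stated plan, which is therefore within budget. Both best-response arguments still apply, since the only bound that may no longer be attained has weight zero.

(c) If $k^*<n$, every entry of $y^*$ is at least $c_n$, contradicting $b_2<nc_n$. So $k^*=n$ and $0<t<c_n$, and sufficiency follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:exist}. Conversely, suppose that an equilibrium strategy has $x_i<x_j$. Order the list in Lemma~\ref{lem:exist} so that $a_i=\lfloor t\rfloor<c_i$ and $a_j=\lceil t\rceil\ge1$. In the unshifted plan, \textbf{P2} gains by moving one attack from $E_{v_j}$ to $E_{v_i}$, although his strategy is a best response. This contradiction shows that $x$ is constant, and (a) determines the constant.
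\end{proof}

\section{Conclusion}\label{sec:end}

We proved McCann and Dahan's equilibrium theorem for disjoint monitoring sets by summing the payoff by parts in both directions. Three evident bounds then suffice: the attack budget, the sizes of the monitoring sets, and the total accuracy of the best $r$ sensors. The argument starts from the formula $U=\sum_i(1-x_i)y_i$, which can fail when monitoring sets overlap, and we make no claim about that case.

\begin{thebibliography}{9}

\bibitem{DSA}
M.~Dahan, L.~Sela, and S.~Amin, ``Network inspection for detecting strategic attacks,'' \emph{Operations Research}, 2022. doi:10.1287/opre.2021.2180.

\bibitem{MD22}
B.~McCann and M.~Dahan, ``Network inspection using heterogeneous sensors for detecting strategic attacks,'' in \emph{55th Hawaii International Conference on System Sciences}, 2022. arXiv:2302.05009.

\bibitem{BD}
B.~Bahamondes and M.~Dahan, ``Hide-and-seek game with capacitated locations and imperfect detection,'' arXiv:2301.11541, 2023.

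\bibitem{MD25}
B.~McCann and M.~Dahan, ``Inspection games with incomplete information and heterogeneous resources,'' preprint, Optimization Online, August 2025.

\bibitem{Edm}
J.~Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}, pp.~69--87, Gordon and Breach, 1970.

\bibitem{HL}
L.~Hellerstein and T.~Lidbetter, ``A game theoretic approach to a problem in polymatroid maximization,'' arXiv:2104.10236, 2021.

\end{thebibliography}

\end{document}
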